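# Large problems with few degrees of freedom: Worst-case hardness and smoothed tractability in gas transmission networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential linear programming (SLP) is traditionally recommended for large problems with few degrees of freedom, and gas transmission networks are a standard example. This paper studies what few degrees of freedom actually guarantee in the stationary Weymouth model, with horizontal pipes and constant compressibility factor.

In the worst case they guarantee very little. Feasibility is NP-hard with one degree of freedom, even at bounded treewidth. With two degrees of freedom it is CLS-hard just to find an approximate KKT point of the fuel minimization problem. Both results hold for networks of identical pipes, and both involve exponentially small tolerances.

A little noise changes the picture. Suppose that the linear cost coefficients and the right-hand sides of the nonlinear inequalities receive random perturbations of inverse polynomial size. Then, with high probability, branch and bound on linearized subproblems either certifies a global $\varepsilon$-optimum or proves infeasibility, and the number of linear programs it solves is a polynomial times $\log(1/\varepsilon)$. This holds for any fixed number of degrees of freedom, polynomially bounded data, and logarithmically many valves and compressors.

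**Keywords.** Gas transmission networks, Degrees of freedom, Sequential linear programming, Computational complexity, Smoothed analysis

**MSC2020 classification codes.** 90C60, 90C26, 90C11, 90C35

## 1 Introduction

The optimization model of a gas transmission network may have thousands of variables, but it has almost as many equations. Once the operator has set the compressors, the valves and the supplies, physics decides the rest.

Palacios-Gomez et al. (1982) singled out large problems with few degrees of freedom as the natural ground for SLP. González Rueda et al. (2019) built their 2-step SLP algorithm on this observation and obtained very good results on the Spanish network. They conjectured that the approach is well suited to such problems whenever the binary variables are few. Their theory describes the points at which the algorithm may stop, but it bounds neither the running time nor the distance to the global optimum.

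Behind this conjecture lies a question that does not depend on any algorithm: *is a gas network with a bounded number of degrees of freedom easy to optimize, however many pipes it has?* With no degrees of freedom, in the sense of Section 2, one only has to solve a convex program. We study what happens beyond that point in the Weymouth model, and our contribution has two parts.

The first part is negative. We show that a network of identical pipes can reproduce, on a small scale, the value and the gradient of any circuit made of affine maps and the function $x|x|$ (Theorem 2). This has three consequences.

- With **one** degree of freedom, deciding feasibility is NP-hard, even at bounded treewidth. The only control can be a valve, a compressor, or the split of a supply between two nodes (Theorem 5).
- With **two** degrees of freedom, finding an $\varepsilon$-KKT point, with $\varepsilon$ given in binary, is CLS-hard (Theorem 7). Hence, unless CLS can be solved in polynomial time, no method does the job of a local solver on all these instances in time polynomial in the input size and $\log(1/\varepsilon)$.
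- With $d$ degrees of freedom, and under the Exponential Time Hypothesis, even inverse polynomial accuracy requires an exponent that is not $o(d)$ (Theorem 8).

The second part is positive, and explains why such instances need not appear in practice. We perturb the linear costs and the right-hand sides by independent noise of size $\sigma$. With probability at least $1-\delta$, a standard branch and bound scheme on linearized subproblems then solves the perturbed problem globally with
$$\big(2^{n_A}nG/(\sigma\delta)\big)^{O(d)}\log(1/\varepsilon)$$
linear programs (Corollary 13). Here $n$ is the size of the network, $n_A$ is the number of valves and compressors, and $G$ bounds the suitably scaled data. The underlying Theorem 12 applies to any problem in $d$ variables whose linearizations have quadratic error. It needs no constraint qualification and no second-order condition.

Section 2 presents the model and discusses earlier work. Section 3 shows how pipes compute, and Section 4 derives the hardness results. Section 5 contains the smoothed analysis and can be read directly after Section 2. The proofs of three auxiliary results are in the Appendix.

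## 2 Optimization of gas transmission networks

### 2.1 Baseline model

We use the baseline model of González Rueda et al. (2019), with horizontal pipes and constant compressibility factor. A network is a directed graph $(N,E)$ of size $n=|N|+|E|$. Its edges are pipes $E^{\rm P}$, compressors $E^{\rm C}$ and control valves $E^{\rm V}$. The last two kinds are called *active*.

The variables are the flows $q_k$ and the squared pressures $u_i$, which we simply call pressures. We write $(\operatorname{div}q)_i$ for the outflow minus the inflow at node $i$, and
$$\psi(x)=x|x|.$$
The constraints are
$$b_i^{\rm LB}\le(\operatorname{div}q)_i\le b_i^{\rm UB},\qquad i\in N,\tag{FC}$$
$$u_i-u_j=r_k\psi(q_k),\qquad k=(i,j)\in E^{\rm P},\tag{PL}$$
$$u_i^{\rm LB}\le u_i\le u_i^{\rm UB},\quad q_k^{\rm LB}\le q_k\le q_k^{\rm UB},\qquad i\in N,\ k\in E,\tag{BC}$$
$$[\,q_k\ge0,\ u_i\ge u_j\,]\ \text{ or }\ [\,q_k\le0,\ u_i\le u_j\,],\qquad k=(i,j)\in E^{\rm V},\tag{CV}$$
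$$u_i\le u_j,\qquad k=(i,j)\in E^{\rm C},\tag{UC}$$
where $r_k>0$. For a fixed rational $\rho\in(0,1)$ and coefficients $\kappa_k>0$, the objective is the fuel consumption:
$$\min\sum_{k=(i,j)\in E^{\rm C}}\kappa_k\big((u_j/u_i)^\rho-1\big)|q_k|.\tag{OBJ}$$

A *mode* is a choice of flow direction for every active edge. Each mode gives an NLP with inequalities $g_i\le0$ and equalities $h_j=0$, where a pair of equal bounds counts as an equality. We use the notion of almost-KKT point of González Rueda et al. (2019), with a single tolerance.

**Definition 1.** A point is an *$\varepsilon$-KKT point* if it violates no constraint by more than $\varepsilon$, and there are multipliers for which the gradient of the Lagrangian has Euclidean norm at most $\varepsilon$. The multiplier of $g_i$ must be nonnegative, and zero unless $|g_i|\le\varepsilon$.

### 2.2 Degrees of freedom

Consider first a connected network of pipes with a reference node $0$. Call $b\in\mathbb R^N$ *balanced* if its entries add up to zero. For each balanced $b$ there is a unique pair $(q(b),\pi(b))$ that satisfies $\operatorname{div}q=b$, $\pi_0=0$, and (PL) with $u=\pi$. It is obtained by minimizing $\sum_k r_k|q_k|^3/3$ subject to $\operatorname{div}q=b$ (Collins et al., 1978). We call this computation a *simulation*.

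In a general network, choose a reference node in each connected component of $(N,E^{\rm P})$, with fixed pressure if possible. The *controls* are the flows on the active edges, the injections that are not fixed, and the pressures at the reference nodes. Let $X$ be the polytope of controls that respect their own bounds and balance every component. Each point of $X$ determines a unique *state* $(q,u)$ satisfying (FC) and (PL). This reduction is in the spirit of Ríos-Mercado et al. (2002).

**Definition 2.** The *number of degrees of freedom* is $d=\dim X$.

In our hard instances, $d$ is also the number of continuous variables minus the number of independent equations.

The next lemma shows that the pressures depend smoothly on the controls, even when flows vanish or change direction. For weights $w\ge0$ on the pipes and a balanced $\gamma$, consider the linear system
$$\operatorname{div}x=\gamma,\qquad v_i-v_j=w_kx_k\quad(k=(i,j)),\qquad v_0=0.\tag{LIN}$$

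**Lemma 1.** *In a connected network of pipes the following statements hold.*

*i) System (LIN) has a solution with $\|x\|_\infty\le\frac12\|\gamma\|_1$. The vector $v=:P_w\gamma$ is unique, and*
$$\|P_w\gamma-P_{w'}\gamma\|_\infty\le\tfrac12\|\gamma\|_1\|w-w'\|_1.$$

*ii) We have $\|q(b)-q(b')\|_\infty\le\frac12\|b-b'\|_1$. The map $\pi$ is differentiable, with derivative $P_{w(b)}$, where $w_k(b)=2r_k|q_k(b)|$. Moreover,*
$$\|P_{w(b)}\gamma-P_{w(b')}\gamma\|_\infty\le\tfrac12\|\gamma\|_1\|b-b'\|_1\textstyle\sum_kr_k.$$

*iii) If all $r_k=1$ and $(\tilde q,\tilde u)$ violates each equation (PL) by at most $\varepsilon$, then, for every balanced $b$,*
$$\|\tilde q-q(b)\|_\infty\le\sqrt{2|E^{\rm P}|\varepsilon}+\tfrac12\|\operatorname{div}\tilde q-b\|_1.$$

*Proof.* See Section A.1. □

### 2.3 State of the art

Groß et al. (2019) showed that a passive network with a single source and a single sink reduces to one pipe, and that switches make the problem NP-hard. Thürauf (2022) proved that validating bookings is coNP-hard in passive networks. These reductions use a number of controls, or of uncertain injections, that grows with the instance. On the positive side, pressures are monotone in the injections when the balancing node has fixed pressure (Vuffray et al., 2015). At bounded treewidth there are LP approximations of size polynomial in $1/\varepsilon$ (Bienstock and Muñoz, 2018).

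For classic minimum cost flows, one parameter can already produce exponentially many breakpoints (Zadeh, 1973) and encode NP-hard questions (Disser and Skutella, 2019). See Klimm and Warode (2022) for piecewise quadratic costs. These are the closest relatives of Theorem 5. They exploit capacities or kinks in the costs, whereas our pipes all obey the same smooth law and their capacities are never reached. We know of no earlier hardness result for KKT points of gas network problems. Ours starts from the theorem of Fearnley et al. (2022) for general smooth functions.

The number of boxes that branch and bound keeps near an optimum is the subject of the *cluster problem* (Du and Kearfott, 1994; Kannan and Barton, 2017). Those estimates assume growth conditions at the solution. Such conditions are generic for sufficiently smooth data (Spingarn and Rockafellar, 1979), but genericity gives no quantitative bound. We obtain one through smoothed analysis (Spielman and Teng, 2004). The resulting picture resembles the one that Beier and Vöcking (2006) found for binary linear problems.

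## 3 Pipes as computing devices

### 3.1 Preliminaries and notations

**Definition 3.** A *circuit* on $[0,1]^d$ is a finite set of gates with levels $\ell_i\in\{0,\dots,D\}$. The gates of level $0$ have values $y_l=t_l$, for $l=1,\dots,d$. Every other gate forms
$$x_i=a_i+\sum_{j:\,\ell_j<\ell_i}A_{ij}y_j,$$
with rational coefficients, and has value $y_i=x_i$ (*linear gate*) or $y_i=\psi(x_i)$. The output $\phi(t)$ is the value of a linear gate of level $D\ge1$, and $D$ is the *depth*.

A circuit comes with a *magnitude*. This is an integer $K\ge2$ that bounds the number of gates, all $|a_i|$ and $|A_{ij}|$, the inverses of the nonzero $|A_{ij}|$, and all $|x_i|$ on $[0,1]^d$.

The basic device is an exactly linear resistor made of two pipes. A *link* of resistance $\varrho$ from $i$ to $j$ consists of a new node with injection $-\varrho/2$ and two pipes with $r_k=1$, leading from $i$ to the new node and from there to $j$. We also add $\varrho/4$ to the injections at $i$ and at $j$. If the link transfers a net flow $f$, its pipes carry $f+\varrho/4$ and $f-\varrho/4$. Therefore
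$$u_i-u_j=\psi(f+\varrho/4)+\psi(f-\varrho/4)=\varrho f\qquad\text{whenever }|f|\le\varrho/4.\tag{1}$$

### 3.2 From circuits to networks

A pipe transmits influence in both directions, whereas a circuit must not. We make the backward influence negligible by running level $\ell$ with flows of order $\theta^\ell$ and pressure differences of order $\theta^{2\ell}$. Scellier and Mishra (2025) use a related separation of scales for electrical networks with diodes and amplifiers. The duplication of gates below is the double cover of Gremban (1996).

**Theorem 2.** *Let a circuit of depth $D$ and magnitude $K$ compute $\phi:[0,1]^d\to\mathbb R$, and let $\varepsilon\in(0,1]$ be rational. In polynomial time one can construct rationals $0<\tau\le\nu\le1$, with $1/\tau\le(K^D/\varepsilon)^{O(D)}$, and a network with the following features.*

- *The pipes form a connected graph and all have $r_k=1$. Their number is linear in the number of gates and nonzero coefficients.*
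- *All injections are fixed and lie in $[-1,1]$. A node $0$ has fixed pressure $u_0=2$.*
- *The active edges are $d$ valves, with flow bounds $[0,\nu]$.*

*For every $t\in[0,1]^d$, the state with valve flows $\nu t$ satisfies:*

*i) $|q_k|\le1/2$ on every pipe, $|u_i-2|\le1/4$ at every node, and the pressure drops by at least $\tau$ across every valve.*

*ii) At a designated node $o$, $u_o(t)=2+\tau(\phi(t)+e(t))$, where $|e(t)|\le\varepsilon$ and $\|\nabla e(t)\|_\infty\le\varepsilon$.*

*Proof.* **Step 1: normal form.** Replace each input by two linear gates $l^\pm$ of level $0$, with values $\pm(2-t_l)/16$. Replace every other gate by two twins with arguments $\pm x_i/(8K)$. Both activations are odd and homogeneous, so each original value is an affine function of the value of either twin, with slopes of opposite signs. By reading the appropriate twin we make all coefficients nonnegative.

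Reusing the notation, the new circuit is
$$x=a+Bt+A\chi(x),\qquad |x_i|\le1/8.\tag{2}$$
Here $\chi$ applies to each coordinate either the identity or $\psi$. The column $Be_l$ has entries $\mp1/16$ at $l^\pm$ and zeros elsewhere. The matrix $A$ is nonnegative, and $A_{ij}=0$ unless $\ell_j<\ell_i$. There is an integer $W=K^{O(1)}$ that bounds the $|a_i|$, the row and column sums of $A$, and the inverses of its nonzero entries. A linear gate $o$ of level $D$ has value $\phi/(8K)$. Set
$$H=(4W)^D,\qquad\theta=\frac{\varepsilon}{32KWH^2},\qquad\zeta=W\theta H\le\frac1{32}.$$

**Step 2: the network.** Create node $0$ and one node per gate. Give gate $i$ the injection $\theta^{\ell_i}a_i$, in addition to the injections required by its links. Then add the following edges.

- Join each $\psi$-gate $i$ to $0$ by a pipe.
- Join each linear gate $i$ to $0$ by a link of resistance $\theta^{\ell_i}$.
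- For each $A_{ij}>0$, add a link from $j$ to $i$ of resistance $\theta^{2\ell_j-\ell_i}/A_{ij}$.
- Add a valve from $l^+$ to $l^-$, which carries the flow $t_l/16$.

Choose the injection at $0$ so that the total is zero.

We look for a state in which gate $i$ sends the flow $\theta^{\ell_i}\hat x_i$ to node $0$, and $u_i-u_0=\theta^{2\ell_i}\hat y_i$ with $\hat y=\chi(\hat x)$. Suppose that all $|\hat x_i|<1/4$. By (1), the connections to $0$ then obey (PL). The link from $j$ to $i$ obeys (PL) when it transfers
$$f_{ij}=\theta^{\ell_i}A_{ij}\big(\hat y_j-\theta^{2(\ell_i-\ell_j)}\hat y_i\big).$$
Indeed, this is the pressure difference divided by the resistance. Moreover, $|f_{ij}|\le\theta^{\ell_i}A_{ij}/2$, which is less than a quarter of the resistance because $2W^2\theta^2<1$.

Dividing the flow balance at gate $i$ by $\theta^{\ell_i}$ gives
$$\hat x=a+Bt+(A+\Xi)\chi(\hat x),\tag{3}$$
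where
$$(\Xi y)_i=-\sum_jA_{ij}\theta^{2(\ell_i-\ell_j)}y_i-\sum_kA_{ki}\theta^{\ell_k-\ell_i}\big(y_i-\theta^{2(\ell_k-\ell_i)}y_k\big).$$
In particular, $\|\Xi\|_\infty\le3W\theta$. The balance at $0$ follows from the others. Since the state is unique, any solution of (3) with all $|\hat x_i|<1/4$ gives the state.

**Step 3: comparison of (2) and (3).** Outside $[-1/2,1/2]$, replace $\psi$ by its tangent lines. Then $|\chi_i'|\le1$ and $\chi_i'$ is $2$-Lipschitz. Use the norm $\|v\|_*=\max_i|v_i|(4W)^{-\ell_i}$, which satisfies $\|v\|_*\le\|v\|_\infty\le H\|v\|_*$. In this norm,
$$\|A\|_*\le1/4,\qquad\|\Xi\|_*\le3\zeta\le1/4.$$
So the right-hand side of (3) is a $1/2$-contraction. Its fixed point satisfies $\|\hat x-x\|_*\le2\|\Xi\chi(x)\|_*\le W\theta$, and hence
$$\|\hat x-x\|_\infty\le\zeta.$$
It follows that $|\hat x_i|<1/4$, as required.

By the implicit function theorem, $\hat x$ is continuously differentiable in $t$. Differentiating (2) and (3) shows that $\|\partial_lx\|_*$ and $\|\partial_l\hat x\|_*$ are at most $1/8$. Let $J$ and $\hat J$ be the diagonal matrices $\chi'(x)$ and $\chi'(\hat x)$. The difference $\Delta=\partial_l\hat x-\partial_lx$ satisfies
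$$\Delta=A\hat J\Delta+A(\hat J-J)\partial_lx+\Xi\hat J\partial_l\hat x.$$
Thus $\|\Delta\|_*\le\frac14\|\Delta\|_*+\frac1{16}\zeta+\frac38\zeta$, which gives $\|\Delta\|_\infty\le H\zeta$.

Consequently, $8K\hat x_o$ differs from $\phi$ by at most $8KH\zeta\le\varepsilon$, both in value and in each partial derivative. Also, $u_{l^+}-u_{l^-}\ge2(1/16-\zeta)\ge1/16$.

**Step 4: scaling.** Multiplying all flows by $\lambda$ and all pressure differences by $\lambda^2$ preserves (PL). Choose $\lambda\le1$ so that the absolute values of the injections, plus twice the maximal valve flows, add up to at most $1/|E^{\rm P}|$. We can do this with $1/\lambda\le K^{O(1)}\theta^{-D}$.

By Lemma 1 ii), all pipe flows are then at most $1/(2|E^{\rm P}|)$, so all pressures are within $1/4$ of $u_0=2$. The statement holds with $\nu=\lambda/16$ and $\tau=\lambda^2\theta^{2D}/(8K)$. All the numbers involved have polynomial encoding length. □

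We always complete this network with the bounds $[-1,1]$ on the pipe flows and $[1,3]$ on the pressures other than $u_0$. Every $t\in[0,1]^d$ is then feasible, and only the forward direction of the valves is feasible.

**Definition 4.** The *fuel instance* of a circuit is obtained from this network as follows. Add a node $*$ with demand $1$ and fixed pressure $3$. Add a compressor $(o,*)$ with $\kappa=1$ and flow bounds $[0,2]$. Increase the injection at $o$ by $1$.

The compressor must carry one unit of flow, so the rest of the state is unchanged and there are still $d$ degrees of freedom. The cost is $(3/u_o(t))^\rho-1$, a decreasing function of $u_o(t)$.

### 3.3 What circuits can compute

A bounded number of gates computes each of the following functions exactly.

- **Products.** If $|x|+|y|\le Z$, then $xy=\frac14[\psi(x+y+Z)-\psi(x-y+Z)]-Zy$.
- **A smooth sign.** The function $\operatorname{sg}(x)=2[\psi(x+\frac12)-2\psi(x)+\psi(x-\frac12)]$ is nondecreasing and equals $\pm1$ for $\pm x\ge\frac12$.
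- **A smooth absolute value.** The function $\operatorname{ab}(x)=\frac12[\psi(x+\frac12)-\psi(x-\frac12)]$ equals $|x|$ for $|x|\ge\frac12$, and $x^2+\frac14$ otherwise.
- **The quadratic B-spline.** This is
$$\beta(x)=\tfrac14\big[\psi(x+\tfrac32)-3\psi(x+\tfrac12)+3\psi(x-\tfrac12)-\psi(x-\tfrac32)\big].$$

The function $\beta$ is even, nonnegative and zero for $|x|\ge3/2$. Its maximum is $\beta(0)=3/4$. It satisfies $\sum_{k\in\mathbb Z}\beta(x-k)=1$ and $\sum_{k\in\mathbb Z}k\beta(x-k)=x$ (de Boor, 2001).

The next lemma adapts the bit extraction of Bartlett et al. (1998) and the folding of Telgarsky (2016).

**Lemma 3.** *For $z\in[0,2^{J+2}]$, a circuit with $O(J)$ gates and magnitude $2^{O(J)}$ computes*
$$\omega(z)=\sum_{j\in\mathbb Z}\beta(z-4j-2)$$
*and numbers $\operatorname{bit}_J(z),\dots,\operatorname{bit}_1(z)\in[0,1]$. Whenever $\omega(z)>0$, these numbers are the binary digits of $\lfloor z/4\rfloor$. The circuit works in $J$ consecutive stages of bounded size. Each stage produces one digit and reads only the previous stage.*

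*Proof.* See Section A.2. □

**Proposition 4.** *Let $f:[0,1]^2\to\mathbb R$ have an $L$-Lipschitz gradient. Suppose that $f$ and $\nabla f$ can be evaluated at rational points in time polynomial in the size of the point and of a given description of $f$. Given that description, $L$, and a rational $\delta>0$, one can construct in polynomial time a circuit whose output $S$ satisfies $\|\nabla S-\nabla f\|_\infty\le\delta$ on $[0,1]^2$.*

*Proof.* See Section A.3. □

## 4 Worst-case analysis

### 4.1 One degree of freedom

**Theorem 5.** *Deciding feasibility is NP-hard for networks with one degree of freedom, identical pipes, and treewidth bounded by an absolute constant. This holds in each of the following settings:*

*i) The only active edge is a valve, and all injections are fixed.*

*ii) The only active edge is a compressor, and all injections are fixed.*

*iii) There are no active edges, and all injections but two are fixed.*

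*In each setting, the feasible set of a network of size $O(J)$ can have at least $2^J$ connected components.*

*Proof.* We reduce from SUBSET SUM, with nonnegative integers $\alpha_1,\dots,\alpha_J$ and target $T$. For $t\in[0,1]$, put $z=2^{J+2}t$ and
$$\phi(t)=\omega(z)\,\beta\Big(2\sum_{i=1}^J\alpha_i\operatorname{bit}_i(z)-2T\Big).$$
If $\omega(z)>0$, the digits are exact, so the argument of $\beta$ is an even integer. Hence $\phi\equiv0$ if there is no solution. If the digits of $j$ form a solution, then $\phi=9/16$ at $z=4j+2$.

Apply Theorem 2 with $\varepsilon=1/8$, and raise the lower pressure bound at $o$ to $2+\tau/4$. The network is feasible if and only if there is a solution. This gives setting i).

The sum in $\phi$ can be accumulated stage by stage. The gates can therefore be listed so that each reads only gates among the preceding $C_0$, for an absolute constant $C_0$. Take as bags the twins of $C_0+1$ consecutive gates together with node $0$, and add one leaf bag for each link. This is a tree decomposition of bounded width.

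For setting ii), replace the valve by a compressor from $1^-$ to $1^+$ with flow $\nu(1-t)\in[0,\nu]$, and shift the two injections by $\nu$ accordingly. Constraint (UC) holds by Theorem 2 i). For setting iii), delete the valve and let the injections at $1^\pm$ range over the corresponding intervals. The balance condition leaves one degree of freedom.

Finally, take all $\alpha_i=T=0$. The points $z=4j+2$ are feasible and the points $z=4j$ are not, which gives at least $2^J$ components. □

*Remark 1.* This does not contradict the monotonicity recalled in Section 2.3. The control moves gas between two nodes, while the pressure is fixed at a third one. Some pressures rise and others fall, and the twins of the circuit use exactly this. ◁

### 4.2 Two degrees of freedom

We rely on the following result. Its authors also prove that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.

**Theorem 6** (Fearnley et al., 2022). *The following problem is CLS-hard. The input consists of rationals $L,\delta>0$ in binary, and of polynomial-time evaluable arithmetic circuits for a function $f:[0,1]^2\to\mathbb R$ and its gradient, which is promised to be $L$-Lipschitz. The task is to find $t\in[0,1]^2$ such that, for $l=1,2$,*
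$$t_l<1\ \Rightarrow\ \partial_lf(t)\ge-\delta,\qquad t_l>0\ \Rightarrow\ \partial_lf(t)\le\delta.\tag{4}$$

The next theorem concerns the full NLP, in all its flow and pressure variables, which is the problem that a solver receives.

**Theorem 7.** *Given $\varepsilon$ in binary, it is CLS-hard to find an $\varepsilon$-KKT point of the fuel minimization problem in a network with two degrees of freedom. This holds for networks with identical pipes, two valves and one compressor. It holds even if the directions of the active edges are given and every pair of valve flows within their bounds is feasible.*

*Proof.* Take an instance of Theorem 6, where we may assume $\delta\le1$. Let $S$ be given by Proposition 4 with accuracy $\delta/8$. Build the fuel instance of $\phi=-S$, with accuracy $\delta/8$ in Theorem 2. Then
$$|\partial_lu_o(t)/\tau+\partial_lf(t)|\le\delta/4.\tag{5}$$
Set $\varepsilon=(\rho\tau\delta/(Cn^2))^2$, where $C$ is a large absolute constant. The constants hidden in $O(\cdot)$ below do not depend on $C$.

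Let $(\tilde q,\tilde u)$ be an $\varepsilon$-KKT point, and let $\tilde q_l$ be its flow on valve $l$. Put $t_l=0$ if $\tilde q_l\le\varepsilon$, put $t_l=1$ if $\tilde q_l\ge\nu-\varepsilon$, and put $t_l=\tilde q_l/\nu$ otherwise. We show that $t$ satisfies (4).

The divergence of the pipe flows of $\tilde q$ is within $O(n\varepsilon)$, in the $1$-norm, of that of the exact state at $t$. By Lemma 1 iii), the pipe flows of the two points differ by $O(n\sqrt\varepsilon)$. Adding (PL) along paths from node $0$, their pressures differ by $O(n^2\sqrt\varepsilon)$.

By Theorem 2 i), the only inequalities that can have nonzero multipliers are therefore the flow bounds of the valves. Call these multipliers $\mu_l^-$ for the lower bounds and $\mu_l^+$ for the upper bounds. By construction, $\mu_l^-=0$ if $t_l>0$, and $\mu_l^+=0$ if $t_l<1$.

Fix $l$. Let $(x,v)$ be the solution of (LIN) given by Lemma 1 i) for $w=2|\tilde q|$ and $\gamma=\nu(e_{l^-}-e_{l^+})$. Consider the direction that changes the pipe flows by $x$, the pressures in the pipe network by $v$, the flow of valve $l$ by $\nu$, and nothing else. Its norm is $O(n^2)$, and it is orthogonal to the gradients of all equalities at $(\tilde q,\tilde u)$. Taking its inner product with the gradient of the Lagrangian gives
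$$\big|\Gamma v_o+\nu(\mu_l^+-\mu_l^-)\big|=O(n^2\varepsilon).\tag{6}$$
Here $\Gamma$ is the derivative of (OBJ) with respect to $u_o$:
$$\Gamma=-\rho\,(\tilde u_*/\tilde u_o)^\rho\,\tilde q_{(o,*)}/\tilde u_o\le-\rho/6.$$
Moreover, Lemma 1 i) and ii) give $|v_o-\partial_lu_o(t)|=O(n^2\sqrt\varepsilon)$.

If $t_l<1$, then (6) yields $v_o\le O(n^2\varepsilon/\rho)$. For large $C$ this implies $\partial_lu_o(t)\le\tau\delta/4$, and (5) gives $\partial_lf(t)\ge-\delta/2$. In the same way, $t_l>0$ implies $\partial_lf(t)\le\delta/2$. So $t$ satisfies (4). □

*Remark 2.* These instances do have KKT points. Every cycle of pipes meets a link, and the pipes of a link never have zero flow. Hence the linearized equalities determine the whole state from the valve flows. After deleting one redundant balance equation, the gradients of the active constraints are linearly independent, so the global minimizer is a KKT point. ◁

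*Remark 3.* Two is the threshold for fuel instances. With one valve, the cost is a function on an interval, and its derivative is Lipschitz by Lemma 1. Bisection on the sign of that derivative finds an $\varepsilon$-stationary point in $O(\log(n/\varepsilon))$ steps. ◁

### 4.3 Dependence on the number of degrees of freedom

Circuits of bounded depth produce signals that are only polynomially small. This gives a lower bound at moderate accuracy.

**Theorem 8.** *Assume the Exponential Time Hypothesis. There is a constant $C$ such that no algorithm approximates the optimal cost of fuel instances within $n^{-C}$ in time $\Phi(d)I^{o(d)}$, for any computable function $\Phi$. Here $I$ is the input length.*

*Proof.* Under this hypothesis, deciding whether a graph on $J$ vertices has a clique of size $d$ cannot be done in time $\Phi(d)J^{o(d)}$ (Chen et al., 2006). Given such a graph, with $2\le d\le J$, let $\beta_j(x)=\frac43\beta(4Jx-4j)$ for $j=1,\dots,J$. These functions have disjoint supports and maximum value $1$, attained at $j/J$. Define
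$$\phi(t)=-\binom d2+\sum_{l<l'}\ \sum_{(j,j')\text{ adjacent}}\beta_j(t_l)\beta_{j'}(t_{l'}).$$
Each inner sum is at most $1$, and all of them can be positive only if there is a clique. So $\max\phi=0$ if there is a clique, and $\max\phi\le-1$ otherwise.

The function $\phi$ has a circuit of bounded depth and magnitude $J^{O(1)}$. With $\varepsilon=1/4$, its fuel instance has $J\le n\le I\le J^{O(1)}$ and $\tau\ge J^{-O(1)}$, with exponents independent of $d$. The largest value of $u_o$ is at least $2-\tau/4$ in the first case and at most $2-3\tau/4$ in the second. The corresponding cost thresholds differ by at least $\rho\tau/6$, which exceeds $2n^{-C}$ for a suitable constant $C$. □

## 5 Smoothed analysis of a global SLP algorithm

### 5.1 The algorithm

Let $d,m\ge1$, let $X\subseteq[0,1]^d$ be a polytope, and let $f,g_1,\dots,g_m$ be continuous on $X$. Consider the problem
$$\text{RP}(c,s):\qquad\min\ F(t)=f(t)+c^{\mathsf T}t\quad\text{subject to}\quad g_i(t)\le s_i\ \ (i=1,\dots,m),\quad t\in X.$$

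We assume that a constant $M\ge1$ with the following property is known. For every dyadic cube $Q$ of side $h$, we can compute affine functions $f^Q$ and $g_i^Q$ that differ from $f$ and $g_i$ by at most $Mh^2$ on $Q\cap X$. First-order Taylor approximations have this property when the gradients are Lipschitz.

For a cube $Q$ of side $2^{-k}$, let $\eta_k=M4^{-k}$ and consider the two linear programs
$$\text{LP}^\pm(Q):\qquad\min\ f^Q(t)+c^{\mathsf T}t\pm\eta_k\quad\text{subject to}\quad g_i^Q(t)\pm\eta_k\le s_i\ \ \forall i,\quad t\in Q\cap X.$$
Denote their values by $v_Q^\pm$, with value $+\infty$ in case of infeasibility. They are the usual SLP subproblems, shifted so that $\text{LP}^-$ is a relaxation and $\text{LP}^+$ is a restriction.

**Algorithm 1** (SLP with subdivision)

1. Let $k=0$, $\mathcal L=\{[0,1]^d\}$ and $\bar v=+\infty$. Fix $\varepsilon>0$.
2. Solve $\text{LP}^-(Q)$ and $\text{LP}^+(Q)$ for every $Q\in\mathcal L$.
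3. Let $\bar v$ be the smallest value $v_Q^+$ found so far. If it is finite, let $\bar t$ be the corresponding solution.
4. Delete from $\mathcal L$ every cube with $v_Q^-=+\infty$ or $v_Q^->\bar v$.
5. If $\mathcal L$ is empty, STOP and report infeasibility.
6. If $\bar v-\min_{Q\in\mathcal L}v_Q^-\le\varepsilon$, STOP and return $\bar t$.
7. Split each cube of $\mathcal L$ into $2^d$ cubes, let $k=k+1$, and go to 2.

Write $t_Q$ for the solution of $\text{LP}^-(Q)$, and $\mathbf 1$ for the vector of ones. In round $k$ we have
$$g(t_Q)\le s+2\eta_k\mathbf 1,\qquad F(t_Q)\le v_Q^-+2\eta_k.\tag{7}$$

**Proposition 9.** *If Algorithm 1 stops, it either correctly reports infeasibility or returns a feasible point whose cost is within $\varepsilon$ of the global minimum. If $\varepsilon\le1$, then within $4(8M/\varepsilon)^{d/2}$ linear programs it has either stopped or produced a point that violates the constraints by at most $\varepsilon$ and costs at most the minimum plus $\varepsilon$.*

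*Proof.* The point $\bar t$ is feasible and $F(\bar t)\le\bar v$. Every feasible $t\in Q$ satisfies $F(t)\ge v_Q^-$. So a cube containing a global minimizer is never deleted, and the first claim follows.

For the second claim, consider the first round with $2\eta_k\le\varepsilon$, and apply (7) to the cube with the least $v_Q^-$. Up to that round, at most $4\cdot2^{kd}$ linear programs are solved, and $4^k\le8M/\varepsilon$. □

### 5.2 Random perturbations

From now on, $c$ and $s$ are independent and uniformly distributed on $[0,\sigma]^d$ and $[0,\sigma]^m$. Let $V\ge1$ be such that $0\le F\le V$ on $X$ for all possible $c$.

The first lemma shows that a random linear cost leaves few cubes with nearly optimal points, whatever the feasible set. The shift in its proof is a discrete form of the parametrization of monotone operators by Minty (1962).

**Lemma 10.** *Let $Y\subseteq X$ be compact and let $\Delta>0$. The expected number of dyadic cubes of side $h$ that contain a $\Delta$-optimal point of $\min_{t\in Y}F(t)$ is at most*
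$$2^d\Big(2+\sqrt{2\Delta/(\sigma h^2)}\Big)^d.$$

*Proof.* Let $p_Q$ be the lowest corner of $Q$. Let $\mathcal A_Q$ be the closed set of those $c\in[0,\sigma]^d$ for which $Q$ contains a $\Delta$-optimal point. The expectation equals $\sigma^{-d}\sum_Q\operatorname{vol}\mathcal A_Q$. The translates $\mathcal A_Q-\sigma p_Q$ all lie in $[-\sigma,\sigma]^d$, so it suffices to bound how many of them can share a point.

Suppose that $c-\sigma p_Q=c'-\sigma p_{Q'}$, where $t\in Q$ is $\Delta$-optimal for $c$ and $t'\in Q'$ is $\Delta$-optimal for $c'$. Adding the two optimality inequalities gives $(c-c')^{\mathsf T}(t-t')\le2\Delta$, that is,
$$\sigma(p_Q-p_{Q'})^{\mathsf T}(t-t')\le2\Delta.$$
If the corners differ by $j_lh$ in coordinate $l$, with $j_l\ge0$ an integer, that coordinate contributes at least $h^2j_l(j_l-1)\ge0$ to the inner product. Hence every $j_l$ is at most $1+\sqrt{2\Delta/(\sigma h^2)}$. So at most $(2+\sqrt{2\Delta/(\sigma h^2)})^d$ translates share a point. □

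The second lemma takes the place of a constraint qualification. For $s\in\mathbb R^m$, let $v(c,s)$ be the optimal value of $\text{RP}(c,s)$, with $v(c,s)=V+1$ if the problem is infeasible. This function is lower semicontinuous, and it is nonincreasing in $s$. Given $\Lambda>0$, call $(c,s)$ *good* if
$$v(c,s-2\eta_k\mathbf 1)-v(c,s+2\eta_k\mathbf 1)\le2\Lambda\eta_k\qquad\text{for all }k\ge0.\tag{8}$$

**Lemma 11.** *The probability that $(c,s)$ is not good is at most $10m(V+1)/(\Lambda\sigma)$.*

*Proof.* Fix $c$ and $s^0$. The function $\xi\mapsto v(c,s^0+\xi\mathbf 1)$ is nonincreasing and takes values in $[0,V+1]$. Every $\xi$ at which (8) fails is the center of an interval on which this function drops by more than $\Lambda/2$ times the length.

By Vitali's covering lemma, there are disjoint intervals of this kind whose fivefold dilations cover all such $\xi$. Their total length is at most $2(V+1)/\Lambda$. So these $\xi$ form a set of measure at most $10(V+1)/\Lambda$.

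Every $s\in[0,\sigma]^m$ has the form $s^0+\xi\mathbf 1$, with $s^0$ on one of the $m$ facets $\{s_i=0\}$. Each facet has measure $\sigma^{m-1}$, and the change of variables has Jacobian $1$. Integrating over the facets gives the bound. □

**Theorem 12.** *Let $\sigma,\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 stops after solving at most*
$$\frac1\delta\left(\frac{C\,mMV}{\sigma^2\delta}\right)^{d/2}\log\frac{mMV}{\sigma\delta\varepsilon}$$
*linear programs, where $C$ is an absolute constant.*

*Proof.* Take $\Lambda=20m(V+1)/(\sigma\delta)$. By Lemma 11, $(c,s)$ is good with probability at least $1-\delta/2$. In round $k$, abbreviate
$$\eta=\eta_k,\qquad v^{\rm in}=v(c,s-2\eta\mathbf 1),\qquad v^{\rm out}=v(c,s+2\eta\mathbf 1).$$

We first claim that, if $\text{RP}(c,s-2\eta\mathbf 1)$ is feasible, then after Step 3
$$\bar v\le v^{\rm in}+2\eta.\tag{9}$$
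Let $t'$ be a minimizer of that problem. If $t'$ lies in a cube $Q\in\mathcal L$, it is feasible for $\text{LP}^+(Q)$, so $v_Q^+\le F(t')+2\eta$. Otherwise $t'$ lies in a cube deleted earlier, and then $F(t')>\bar v$. This proves (9).

Now let $Q$ survive Step 4. Then $F(t_Q)\le v^{\rm in}+4\eta$. If $\text{RP}(c,s-2\eta\mathbf 1)$ is feasible, this follows from (7) and (9). If it is not, then $F(t_Q)\le V<v^{\rm in}$.

For good $(c,s)$, inequalities (7) and (8) therefore show that $t_Q$ is a $(2\Lambda+4)\eta$-optimal point of $\text{RP}(c,s+2\eta\mathbf 1)$. The feasible set of this problem does not depend on $c$. We can thus apply Lemma 10 conditionally on $s$. If $Z_k$ is the number of cubes that survive round $k$, then
$$\mathbb E\big[Z_k\,1_{\rm good}\big]\le\bar Z:=\Big(4+4\sqrt{(\Lambda+2)M/\sigma}\Big)^d.\tag{10}$$
This bound does not depend on $k$.

Let $k^*$ be the first $k$ with $(2\Lambda+4)\eta_k\le\varepsilon$. For good $(c,s)$, the algorithm stops in round $k^*$ at the latest. Indeed, if $\text{RP}(c,s+2\eta\mathbf 1)$ is infeasible in that round, then every $\text{LP}^-$ is infeasible by (7), and Step 5 applies. Otherwise, (8) gives $v^{\rm in}\le V+2\Lambda\eta<V+1$, so (9) holds. By (7), every $v_Q^-$ is at least $v^{\rm out}-2\eta$. The gap in Step 6 is then at most $(2\Lambda+4)\eta\le\varepsilon$.

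So, for good $(c,s)$, the algorithm solves at most $2+2^{d+1}\sum_{k<k^*}Z_k$ linear programs. By (10) and Markov's inequality, the probability that $(c,s)$ is good and this sum exceeds $2k^*\bar Z/\delta$ is at most $\delta/2$. Substituting $\Lambda$ and $k^*=O(\log(mMV/(\sigma\delta\varepsilon)))$ completes the proof. □

### 5.3 Application to gas transmission networks

Consider a network with $d\ge1$ degrees of freedom and $n_A$ active edges. The balance equations of the controls are the flow conservation equations of the graph obtained by contracting the pipes, so they are totally unimodular. We can therefore choose $d$ controls that determine the others affinely, with coefficients in $\{0,\pm1\}$. We rescale the bounds of these $d$ controls to $[0,1]$ and call them $t$.

In each mode, the constraints on the controls define a polytope. All the remaining constraints are linear in the pressures $u(t)$. This includes the bounds on the pipe flows, which we write as
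$$r_k\psi(q_k^{\rm LB})\le u_i-u_j\le r_k\psi(q_k^{\rm UB}).$$
The *$\sigma$-perturbed problem* relaxes each of these pressure inequalities by an independent uniform amount in $[0,\sigma]$. It also adds $c^{\mathsf T}t$ to the cost, with $c$ independent and uniform on $[0,\sigma]^d$. The physical equations are not modified.

**Corollary 13.** *Suppose that all $u_i^{\rm LB}\ge1$, and that all bounds and all coefficients $r_k$ and $\kappa_k$ have absolute value at most $G\ge2$. Let $\sigma,\delta,\varepsilon\in(0,1/2]$. Run Algorithm 1 in every mode of the $\sigma$-perturbed problem and keep the best result. With probability at least $1-\delta$, this solves at most*
$$\big(2^{n_A}nG/(\sigma\delta)\big)^{O(d)}\log(1/\varepsilon)$$
*linear programs in $d$ variables. It either proves infeasibility or returns controls whose state is feasible and globally $\varepsilon$-optimal.*

*Proof.* Fix a mode. In (OBJ), replace $u_j/u_i$ by $\operatorname{ab}(u_j)/\operatorname{ab}(u_i)$, with $\operatorname{ab}$ as in Section 3.3. This changes nothing at feasible points, where all pressures are at least $1/2$. The cost is now defined for all pressures, and $|q_k|$ is linear in the given mode.

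The injections into the pipe components are affine in $t$, with coefficients of size $(nG)^{O(1)}$. By Lemma 1, the pressures $u(t)$, their gradients, and the Lipschitz constants of those gradients are bounded by $(nG)^{O(1)}$ on $[0,1]^d$. The same then holds for the cost.

After adding a constant to the cost, we obtain a problem RP with $m=O(n)$ and $M,V\le(nG)^{O(1)}$. Apply Theorem 12 with failure probability $2^{-n_A}\delta$, and take a union bound over the modes. □

*Remark 4.* Exact simulations are not needed. It suffices to interpolate values of accuracy $h^2$ at one corner of $Q$ and at its $d$ neighboring corners, which changes $M$ by a polynomial factor. So each cube costs $d+1$ approximate simulations, and these are convex programs. ◁

*Remark 5.* Without noise, Proposition 9 still gives almost feasible and almost optimal controls with $2^{n_A}(nG/\varepsilon)^{O(d)}$ linear programs. The instances of Section 4 satisfy the assumptions of Corollary 13 with $G=3$. Thus the exponentially small tolerances in Theorems 5 and 7 are not an artifact of the proofs. Theorem 8 shows that, under its hypothesis, the exponent $O(d)$ of this worst-case bound cannot be reduced to $o(d)$. ◁

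## 6 Conclusions and future research

In the Weymouth model, having few degrees of freedom gives no polynomial worst-case guarantee at high accuracy, unless standard complexity assumptions fail. One control makes feasibility NP-hard, and two controls make approximate KKT points CLS-hard to find. Under small random perturbations, and with bounded data and few active edges, the traditional advice becomes a theorem: linear subproblems are enough to certify a global optimum, at a cost that is logarithmic in the accuracy.

The positive result concerns Algorithm 1. We have not analyzed the iterates of the 2-step SLP algorithm, and we make no claim about relative performance on real instances. Three questions seem natural.

i) Does the 2-step SLP algorithm itself reach an approximate KKT point in smoothed polynomial time?

ii) Does Theorem 5 hold for planar networks? Our construction is not planar.

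iii) Does Lemma 1 extend to height differences and a pressure-dependent compressibility factor? This is the main ingredient needed to carry Corollary 13 over to the full model.

## References

Bartlett, P. L., V. Maiorov, R. Meir. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* **10** 2159–2173.

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* **35** 855–881.

Bienstock, D., G. Muñoz. 2018. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization* **28** 1121–1150.

Chen, J., X. Huang, I. A. Kanj, G. Xia. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* **72** 1346–1367.

Collins, M., L. Cooper, R. Helgason, J. Kennington, L. LeBlanc. 1978. Solving the pipe network analysis problem using optimization techniques. *Management Science* **24** 747–760.

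de Boor, C. 2001. *A Practical Guide to Splines*. Revised edn. Springer.

Disser, Y., M. Skutella. 2019. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* **15**, article 5.

Du, K., R. B. Kearfott. 1994. The cluster problem in multivariate global optimization. *Journal of Global Optimization* **5** 253–265.

Fearnley, J., P. Goldberg, A. Hollender, R. Savani. 2022. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* **70**, article 7.

González Rueda, Á. M., J. González Díaz, M. P. Fernández de Córdoba. 2019. A twist on SLP algorithms for NLP and MINLP problems: An application to gas transmission networks. *Optimization and Engineering* **20** 349–395.

Gremban, K. D. 1996. *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems*. Ph.D. thesis, Carnegie Mellon University.

Groß, M., M. E. Pfetsch, L. Schewe, M. Schmidt, M. Skutella. 2019. Algorithmic results for potential-based flows: Easy and hard cases. *Networks* **73** 306–324.

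Kannan, R., P. I. Barton. 2017. The cluster problem in constrained global optimization. *Journal of Global Optimization* **69** 629–676.

Klimm, M., P. Warode. 2022. Parametric computation of minimum-cost flows with piecewise quadratic costs. *Mathematics of Operations Research* **47** 812–846.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29** 341–346.

Palacios-Gomez, F., L. Lasdon, M. Engquist. 1982. Nonlinear optimization by successive linear programming. *Management Science* **28** 1106–1120.

Ríos-Mercado, R. Z., S. Wu, L. R. Scott, E. A. Boyd. 2002. A reduction technique for natural gas transmission network optimization problems. *Annals of Operations Research* **117** 217–234.

Scellier, B., S. Mishra. 2025. Universal approximation theorem for nonlinear resistive networks. *Physical Review Applied* **23** 044009.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* **51** 385–463.

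Spingarn, J. E., R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research* **4** 425–430.

Telgarsky, M. 2016. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, 1517–1539.

Thürauf, J. 2022. Deciding the feasibility of a booking in the European gas market is coNP-hard. *Annals of Operations Research* **318** 591–618.

Vuffray, M., S. Misra, M. Chertkov. 2015. Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows. arXiv:1504.00910.

Zadeh, N. 1973. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* **5** 255–266.

## A Proofs of auxiliary results

### A.1 Proof of Lemma 1

We repeatedly use the identity $\sum_{k=(i,j)}(v_i-v_j)x_k=v^{\mathsf T}\operatorname{div}x$.

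i) The quadratic $\sum_kw_kx_k^2$ attains its minimum subject to $\operatorname{div}x=\gamma$, and the optimality conditions give a solution of (LIN). For the difference of two solutions, the identity gives $w_kx_k=0$ for all $k$. Hence $v$ is unique.

If $x$ circulates around a cycle, the drops of $v$ along it are nonnegative and add up to zero. So $w$ vanishes on that cycle, and the circulation can be cancelled. An acyclic solution decomposes into paths of total value $\frac12\|\gamma\|_1$, which gives the bound on $x$.

Now fix a node $i$. Let $x$ be an acyclic solution for $(w,\gamma)$, let $\hat x$ be a solution for $(w',\gamma)$, and let $(x',v')$ be an acyclic solution for $(w',e_i-e_0)$. The identity gives
$$(P_w\gamma)_i=\sum_kw_kx_kx_k',\qquad(P_{w'}\gamma)_i=\sum_kw_k'\hat x_kx_k'=\gamma^{\mathsf T}v'=\sum_kw_k'x_kx_k'.$$
Subtracting, and using $|x_k|\le\frac12\|\gamma\|_1$ and $|x_k'|\le1$, proves the claim.

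ii) Write $q=q(b)$ and $q'=q(b')$, and set
$$\bar w_k=2r_k\int_0^1|q_k+\xi(q_k'-q_k)|\,d\xi.$$
Then $(q'-q,\ \pi(b')-\pi(b))$ solves (LIN) for $(\bar w,b'-b)$. Since $\bar w_k>0$ whenever $q_k'\ne q_k$, the flow $q'-q$ is acyclic. This gives the first bound.

Moreover, $|\bar w_k-w_k(b)|\le r_k|q_k'-q_k|$. By i),
$$\|\pi(b')-\pi(b)-P_{w(b)}(b'-b)\|_\infty\le\tfrac14\|b'-b\|_1^2\textstyle\sum_kr_k,$$
so $P_{w(b)}$ is the derivative. The last bound follows from i) and $|w_k(b)-w_k(b')|\le r_k\|b-b'\|_1$.

iii) Let $q=q(\operatorname{div}\tilde q)$. Then $\Delta=\tilde q-q$ is a circulation, so it is orthogonal to all vectors of pressure differences. Using $(\psi(x)-\psi(y))(x-y)\ge\frac12|x-y|^3$, we get
$$\tfrac12\|\Delta\|_\infty^3\le\sum_k\big(\psi(\tilde q_k)-\psi(q_k)\big)\Delta_k\le|E^{\rm P}|\,\varepsilon\,\|\Delta\|_\infty.$$
The claim follows from this and ii). □

### A.2 Proof of Lemma 3

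Let $z_J=z_J'=z$. For $i=J,\dots,1$, stage $i$ computes
$$z_{i-1}=\operatorname{ab}(z_i-2^{i+1}),\qquad\operatorname{bit}_i=\frac{1+\operatorname{sg}(z_i'-2^{i+1})}2,\qquad z_{i-1}'=z_i'-2^{i+1}\operatorname{bit}_i.$$
All these numbers are bounded by $2^{O(J)}$, and $z_i\in[0,2^{i+2}]$.

Let $\operatorname{dist}(\cdot)$ denote the distance to $4\mathbb Z$. The step from $z_i$ to $z_{i-1}$ either preserves this distance or takes a point at distance at most $1/2$ to another such point. So $\max\{\operatorname{dist}(z_i),1/2\}$ does not depend on $i$. The function $\omega(z)=\beta(2-\operatorname{dist}(z))$ depends only on this quantity. Therefore $\omega(z)=\omega(z_0)=\beta(z_0-2)$.

If $\omega(z)>0$, then $\operatorname{dist}(z)>1/2$. By induction, $z_i'\in(0,2^{i+2})$ is congruent to $z$ modulo $4$, and each $\operatorname{sg}$ takes the value $\pm1$. The recursion is then the usual binary expansion of $\lfloor z/4\rfloor$. □

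### A.3 Proof of Proposition 4

We may assume $L\ge1$. Let $R=2^{J+2}-3$, with $J$ to be chosen. For $k\in\{0,\dots,R+2\}^2$, let $t^k=(k-\mathbf 1)/R$, and let $\bar t^k$ be its projection onto $[0,1]^2$. Let $\alpha_k$ be a binary rounding, within $R^{-2}$, of
$$f(\bar t^k)+\nabla f(\bar t^k)^{\mathsf T}(t^k-\bar t^k).$$
Define
$$S(t)=\sum_k\alpha_k\,\beta(1+Rt_1-k_1)\,\beta(1+Rt_2-k_2).$$

*Accuracy.* Fix $t\in[0,1]^2$, and let $T$ be the first-order Taylor polynomial of $f$ at $t$. With the coefficients $T(t^k)$ in place of $\alpha_k$, the sum would equal $T$ on the square. At most nine terms have a nonzero gradient at $t$, and they satisfy $\|t^k-t\|_\infty\le3/(2R)$. For those terms, $|\alpha_k-T(t^k)|=O(L/R^2)$, while the product of the B-splines has gradient $O(R)$. Hence $\|\nabla S(t)-\nabla f(t)\|_\infty=O(L/R)$. This is at most $\delta$ for some $J=O(\log(2+L/\delta))$.

*The circuit.* Split the sum into 16 classes by writing $k=4j+r$, with $r\in\{0,1,2,3\}^2$ and $j\in\{0,\dots,2^J-1\}^2$. For a fixed $r$, put $z_l=3+Rt_l-r_l\in[0,2^{J+2}]$. The B-splines of this class have disjoint supports, so their contribution is
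$$\omega(z_1)\,\omega(z_2)\,\alpha_{4j+r},\qquad j_l=\lfloor z_l/4\rfloor,$$
when $\omega(z_1)\omega(z_2)>0$, and zero otherwise.

The digits of $\alpha_{4j+r}$ are computable in polynomial time from those of $j$. So we can construct a NAND circuit of polynomial size for them. Replace each NAND gate by $(x,y)\mapsto1-xy$, which maps $[0,1]^2$ into $[0,1]$. Feed this circuit with the numbers $\operatorname{bit}_i(z_l)$ of Lemma 3, combine its outputs affinely into a number, and multiply by $\omega(z_1)\omega(z_2)$.

If $\omega(z_1)\omega(z_2)>0$, the digits are exact, and so is the result. Otherwise the result is zero, as it should be. All intermediate values are at most exponential in the input length, so the magnitude has polynomial encoding length. Adding the 16 classes gives exactly $S$. □
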